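# The least sample size for maximum likelihood fitting of the multivariate skew-normal distribution

Claude

*Autonomous unpublished manuscript*

**Summary**

Azzalini & Capitanio (1999) observed that the maximum likelihood estimate of the skew-normal shape parameter can diverge on apparently regular data. We ask how many observations are needed before it can be finite for any data at all, when location, scale and shape are unknown. As the dimension $k$ grows, the answer is $k+1+\lceil D(k)+o(1)\rceil$, where $D(k)$ is given by an explicit minimization in two variables and $D(k)\sim2\log k$. In every dimension, a finite estimate from $n$ observations has canonical shape parameter below $n/2$, and this order is attained. When the dimension is part of the input, it is NP-hard to decide whether the estimate diverges. The sample size formula extends to skewing by other symmetric log-concave distribution functions of unbounded support; for the logistic one it gives $k+8\log k+O(1)$.

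## 1 Introduction

A basic fact to know about a parametric model is how many observations it takes for the maximum likelihood estimate (MLE) to exist. For the $k$-variate normal distribution the number is $k+1$. For Gaussian graphical models the question has a literature of its own, where the least sample size giving existence with positive probability is called the weak maximum likelihood threshold; see Buhl (1993) and Gross & Sullivant (2018).

The skew-normal distribution of Azzalini & Dalla Valle (1996) adds a shape vector to the normal one, and the estimate of this vector can be infinite. If the location is known, the phenomenon is well understood. In the scalar case it occurs exactly when all observations lie on one side of the location (Liseo, 1990; Martínez *et al.*, 2008). In $k$ dimensions the likelihood for the shape is of probit type, and the separation condition of Silvapulle (1981) and Albert & Anderson (1984) applies: the estimate is finite exactly when the location is interior to the convex hull of the data. This can be checked by linear programming, and it can happen as soon as $n=k+1$.

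Much less is known when all parameters are estimated. Azzalini & Capitanio (1999, sections 6.3 and 9) exhibited the divergence, suggested that the mechanism might resemble the one just described, and listed the matter as open. Later work has mainly supplied other estimators, such as those of Sartori (2006), Greco (2011) and Azzalini & Arellano-Valle (2013). The last of these papers notes that the samples causing divergence had not been characterized even for $k=1$.

The present paper examines a question which does not seem to have been raised. What is the least number $N(k)$ of observations for which *some* sample in $\mathbb R^k$ has a finite MLE? The normal model and the model with known location both suggest $k+1$, or perhaps $k$ plus a small constant. Our main result is that the excess over $k$ is unbounded:

$$N(k)=k+2\log k+\{1+o(1)\}\,\{36(\log k)^2\log\log k\}^{1/3}\qquad(k\to\infty).\tag{1}$$

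More precisely, we establish the following.

(a) For all large $k$, an explicit formula confines $N(k)$ to at most two consecutive integers, and the same formula holds for the weak threshold.

(b) For all $n$ and $k$, a finite estimate of the canonical shape parameter is less than $n/2$.

(c) Unless P = NP, no condition which can be checked in polynomial time characterizes divergence in all dimensions. In this sense the mechanism differs from separation.

All statements concern global maxima of the likelihood. Section 2 reduces the likelihood to a form suited to these questions, and section 3 proves (b). Section 4 contains the main result (a), and section 5 proves (c). Section 6 treats other skewing factors.

## 2 The profile loglikelihood

We write the skew-normal density as

$$2\,\phi_k(y-\xi;\Omega)\,\Phi\{\eta^\top(y-\xi)\},\qquad(y\in\mathbb R^k),\tag{2}$$

where $\xi,\eta\in\mathbb R^k$ and $\Omega$ is positive definite. In the notation of Azzalini & Capitanio (1999), $\eta=\omega^{-1}\alpha$. The shape parameter of their canonical form is $\alpha_*=(\eta^\top\Omega\eta)^{1/2}$, which equals $|\alpha|$ when $k=1$.

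We say that a sample $y_1,\dots,y_n$ has a *finite MLE* if its loglikelihood $\ell(\xi,\Omega,\eta)$ attains its supremum. A sample contained in a hyperplane has unbounded likelihood, hence no finite MLE. Such samples are excluded from now on, so that $d=n-k\ge1$.

Put $h(u)=-\log\Phi(u)$. Most of our arguments use only the following properties.

> **(H)** The function $h$ is positive, decreasing, convex and differentiable, with $h(\infty)=0$, $h(0)=\log2$ and $b=-h'(0)>0$.

In particular, $h(-c)\ge\log2+bc$. For $\Phi$ we have $b=(2/\pi)^{1/2}$ and $h''(0)=b^2$. In sections 3 and 5 we also use the convexity of the normal hazard function (Sampford, 1953), which says that $h''$ is decreasing.

The sample enters through the space

$$L=\{(\eta^\top y_i+\gamma)_{i=1}^n:\ \eta\in\mathbb R^k,\ \gamma\in\mathbb R\}.$$

It has dimension $k+1$ and contains the vector $1_n$ of ones. Conversely, every such subspace of $\mathbb R^n$ arises from a sample: complete $1_n$ to a basis and use the added vectors as columns of the data matrix.

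For $w\in\mathbb R^n$, denote by $\bar w$, $\sigma(w)^2$ and $|w|$ its mean, its variance with divisor $n$, and its Euclidean norm. Define

$$P(w)=\sum_ih(w_i),\qquad s(w)=\frac{(\sum_iw_i)^2}{|w|^2},\qquad\Lambda(s)=-\frac n2\log\Big(1-\frac sn\Big),$$

with $s(0)=0$ and $\Lambda(n)=\infty$, and let

$$C(w)=P(w)+\Lambda\{s(w)\}.$$

For non-constant $w$,

$$\Lambda\{s(w)\}=\frac n2\log\frac{|w|^2}{n\,\sigma(w)^2}=\frac n2\log\Big\{1+\frac{\bar w^2}{\sigma(w)^2}\Big\}.\tag{3}$$

Finally, with inequalities between vectors read componentwise, put

$$s_0=\min\{s(z):z\in L,\ z\ge0,\ z\ne0\},\qquad r=\min_{x\in L,\ \sigma(x)>0}\frac{\bar x-\min_ix_i}{\sigma(x)}.$$

Thus $r$ is the Mahalanobis distance from the sample mean to the boundary of the convex hull of the data. By (3), these quantities determine the same number

$$B=\Lambda(s_0)=\tfrac12n\log(1+r^2).$$

**Proposition 1.**

(i) *The MLE is finite if and only if $C(w)\le B$ for some $w\in L$. In that case each MLE gives a minimizer $w$ of $C$ on $L$, with $\hat\alpha_*^2=|w|^2/n$.*

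(ii) *A non-zero minimizer of $C$ has a negative component.*

(iii) *If $C(w)<B$ for some $w\in L$, then all samples close enough to the given one have a finite MLE.*

*Proof.* As in Azzalini & Capitanio (1999, section 7.1), for fixed $(\xi,\eta)$ the maximum over $\Omega$ is at $V=n^{-1}\sum_i(y_i-\xi)(y_i-\xi)^\top$. If $S$ is the sample variance matrix, then

$$\det V=\det S\,\{1+(\bar y-\xi)^\top S^{-1}(\bar y-\xi)\}.$$

Put $w_i=\eta^\top(y_i-\xi)$, so that $\eta^\top V\eta=|w|^2/n$. If $\eta\ne0$, fixing $w$ fixes $\eta$ and imposes $\eta^\top(\bar y-\xi)=\bar w$. Under this constraint the minimum of the above quadratic form is $\bar w^2/\sigma(w)^2$. If $\eta=0$, then $w=0$ and the minimum is 0. Hence the maximum of $\ell$ for given $w$ is $\ell_N+n\log2-C(w)$, where $\ell_N$ is the maximized normal loglikelihood. The remaining vectors of $L$, the non-zero constants, have $C=\infty$.

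Let $z$ attain $s_0$. Taking $w=t(z+\varepsilon1_n)$, with $t\to\infty$ and then $\varepsilon\downarrow0$, gives $\inf C\le B$. Conversely, suppose that $|w|\to\infty$ along a sequence on which $C$ is bounded. The components of $w$ are then bounded below, so every limit point of $w/|w|$ is non-negative, and $\liminf C\ge B$. Since $C$ is lower semicontinuous, its infimum is attained whenever it is less than $B$, and (i) follows.

If $w\ge0$ and $w\neq0$, then $C(w)>\Lambda\{s(w)\}\ge B$, which proves (ii).

For (iii), $C(w)$ is continuous in the sample for fixed $(\eta,\gamma)$. Also $s_0$ is lower semicontinuous in the sample, because $L$ varies continuously and the non-negative unit vectors form a compact set. Hence the strict inequality persists. ∎

Since $C(0)=n\log2$, we obtain a simple sufficient condition.

**Corollary 2.** *If $r>\sqrt3$, the MLE is finite.*

For instance, the sample formed by the $k$ coordinate vectors, their opposites and $n-2k$ copies of the origin has $r^2=n/(2k)$. Hence $N(k)\le6k+1$.

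The reduction expresses the fit as a search over one-dimensional projections of the data. An asymptotic counterpart of this fact, for testing normality, is given by Amengual, Bei & Sentana (2022).

## 3 The size of a finite estimate

If $w$ minimizes $C$ and has least component $-c$, it must do at least as well as the non-negative vector $w+c1_n$. This comparison alone excludes large finite estimates.

**Proposition 3.** *For all $n$ and $k$, a finite MLE satisfies $\hat\alpha_*<n/2$. The bound cannot be lowered to $n/4$, even for $k=1$.*

*Proof.* We may assume that the minimizer $w$ is not 0. Put $c=-\min_iw_i>0$ and $x=c/\hat\alpha_*$. From $C(w)\le C(0)$ we get $s(w)<3n/4$, that is $|\bar w|<\frac12\sqrt3\,\hat\alpha_*$. Since $C(w)\le B\le\Lambda\{s(w+c1_n)\}$, formula (3) gives

$$h(-c)\le\frac n2\log\frac{|w+c1_n|^2}{|w|^2}\le\frac n2\log(1+\sqrt3\,x+x^2)\le\frac n2\sqrt3\,x.$$

On the other hand $h''\ge b^2$ on the negative axis, so

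$$h(-c)\ge\log2+bc+\tfrac12b^2c^2\ge b\{1+(2\log2)^{1/2}\}\,c>\sqrt3\,c,$$

the coefficient being $1.737\ldots$. Hence $\hat\alpha_*=c/x<n/2$.

For the second statement let $n=3m\to\infty$, $a=(2\log n)^{1/2}$ and $\varepsilon=2(a+1)/n$. Let $y$ have one component equal to $-\varepsilon$, $2m-1$ equal to 0 and $m$ equal to 1. Put $\psi(u)=\frac12\log\{1+(\bar y+u)^2/\sigma(y)^2\}$. Then $B=n\psi(\varepsilon)$, and $\psi'\to1$ uniformly on $[0,\varepsilon]$. The vector $w=\frac12ny+a1_n$ has $C(w)-B\to h(-1)-2$. Since $h(-1)=1.84\ldots$, the MLE is finite for large $n$.

Let $ty+\gamma1_n$ be a minimizer. As $B\sim\frac12n\log\frac32$, we have $B<m\log2$, so both $\gamma$ and $t+\gamma$ are positive. Proposition 1(ii) then gives $t>\gamma/\varepsilon$. Moreover

$$(2m-1)h(\gamma)\le n\{\psi(\varepsilon)-\psi(0)\}=O(a),$$

so $\gamma\ge\{1-o(1)\}a$. Therefore $\hat\alpha_*\ge t/\sqrt3\ge\{1-o(1)\}\,n/\sqrt{12}$, which exceeds $n/4$. ∎

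Azzalini & Arellano-Valle (2013, section 1.2) moved the smallest of 50 observations, and reported that the estimate of $\alpha$ rose gradually from about 12 to about 40 before it diverged. Proposition 3 shows that a jump must occur in any passage from finite to infinite estimates. It also shows that the reported values from 25 upwards cannot be global maxima; presumably the numerical search followed a local one.

## 4 The least sample size

### 4.1 The threshold

For $x>0$, define

$$D(x)=\inf_{a,c>0}\ 2\Big(1+\frac ac\Big)^2\{h(-c)+x\,h(a)\}.\tag{4}$$

Clearly $D(x)$ is non-decreasing and $D(x)/x$ is non-increasing. It is shown in the appendix that

$$D(k)=2\log k+\{1+o(1)\}\,\{36(\log k)^2\log\log k\}^{1/3}.\tag{5}$$

The following is our main result.

**Proposition 4.** *For all sufficiently large $k$, the following statements hold.*

(a) *If $n<k+1+D(k)-k^{-1/3}$, then no sample of size $n$ in $\mathbb R^k$ has a finite MLE.*

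(b) *If $n\ge k+1+D(k)+k^{-1/3}$, then the samples with a finite MLE contain a non-empty open set.*

In case (b) the MLE is therefore finite with positive probability under every distribution (2). Both $N(k)$ and the weak threshold are of the form $k+1+\lceil D(k)+o(1)\rceil$, and (1) follows from (5).

The expansion (5) takes effect slowly, and (4) should be used for computation. Numerically, $D(1000)$ is about 59, whereas $2\log1000$ is about 14.

In the proofs, $\tilde O(x)$ denotes a quantity bounded in absolute value by $Kx(\log n)^K$, where $K$ depends only on the function $h$. Of (5) we use only that $D(n)=\tilde O(1)$. We shall twice need the Cauchy–Schwarz inequality in the form

$$\frac{(x_1+x_2)^2}{A_1+A_2}\le\frac{x_1^2}{A_1}+\frac{x_2^2}{A_2},\qquad(A_1,A_2>0).\tag{6}$$

### 4.2 A bound valid in every dimension

When $d$ is small, the competitor $w+c1_n$ of section 3 can be much improved, by concentrating its mass on $d$ components.

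**Lemma 5.** *We have $s_0\le d$. Moreover, let $z\in L$ be non-negative and non-zero. Then there exist a non-negative random vector $Z\in L$, with finitely many values and $\bar Z=\bar z$, and numbers $p_i\in[0,1]$, such that*

$$\sum_ip_i\le d,\qquad p_i\,\mathbb E\{Z_i^2\}\ge z_i^2\quad(i=1,\dots,n).$$

*Proof.* The set $\{x\in L:x\ge0,\ \bar x=\bar z\}$ is a polytope in an affine space of dimension $k$. Each vertex $x$ has at least $k$ zero components, so $s(x)\le d$ by the Cauchy–Schwarz inequality. Write $z=\mathbb E\{Z\}$, where $Z$ is a random vertex, and put $p_i=\mathbb P\{Z_i>0\}$. Then $\sum p_i\le d$, and the same inequality gives $(\mathbb E\{Z_i\})^2\le p_i\,\mathbb E\{Z_i^2\}$. ∎

The resulting lower bound on $\mathbb E\{|Z|^2\}$ is essentially the squared $d$-support norm of Argyriou, Foygel & Srebro (2012). It already gives an inequality with no asymptotic terms.

**Proposition 6.** *Suppose that a sample has a finite MLE. If $j$ is an integer with $1\le j<k$ and $2(j+1)\log2>n\log(n/k)$, then*

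$$n-k\ge\frac{(n-j)(k-j)}{n^2}\,D(j).$$

*Proof.* Let $w$ minimize $C$. Then

$$P(w)\le\Lambda(d)=\tfrac12n\log(n/k)<(j+1)\log2,$$

so the $(j+1)$-th smallest component $a$ of $w$ is positive. Hence $w\ne0$, $c=-\min_iw_i$ is positive, and $P(w)\ge h(-c)+jh(a)$.

Apply Lemma 5 to $z=w+c1_n$, and put $v=\sum_i(\mathbb E\{Z_i^2\}-z_i^2)$. All terms of this sum are non-negative. Keeping those of the $n-j$ largest components gives

$$v\ge(a+c)^2\Big\{\frac{(n-j)^2}{d}-(n-j)\Big\}=(a+c)^2\,\frac{(n-j)(k-j)}d.$$

Some value of $Z$ has $\sigma(Z)^2\ge\sigma(w)^2+v/n$. Therefore, by (6),

$$r^2\le\frac{(\bar w+c)^2}{\sigma(w)^2+v/n}\le\frac{\bar w^2}{\sigma(w)^2}+\frac{nc^2}v.$$

From $C(w)\le B$ and (3) we obtain $2P(w)\le n^2c^2/v$. The lower bounds on $P(w)$ and $v$, with definition (4), complete the proof. ∎

### 4.3 The sharp lower bound

We now refine this argument. The additional unit in the threshold arises because a few components of $w$ must be very large, and these use up one of the $d$ places available at a vertex.

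*Proof of Proposition 4(a).* Suppose that a sample with $d\le D(k)+1$ has a finite MLE. It is enough to show that $d-1\ge D(k)-\tilde O(n^{-1/2})$.

Let $w$ minimize $C$, and write $P=P(w)$ and $s=s(w)$. We have $0<P\le\Lambda(s_0)-\Lambda(s)$, and $\Lambda'\le n/(2k)$ on $[0,d]$. Hence

$$s+2Pk/n\le s_0\le d.\tag{7}$$

Thus $s$ and $P$ are $\tilde O(1)$, and in particular $w\ne0$. Put $c=-\min_iw_i$, so that $0<c\le P/b=\tilde O(1)$. Jensen's inequality gives $h(\bar w)\le P/n$, so $\bar w\ge\max(1,1/b)$ for large $k$.

The derivative of $C(w+u1_n)$ vanishes at $u=0$. By (3), this means that

$$s/\bar w=-\sum_ih'(w_i).$$

The right-hand side is at least $-h'(-c)\ge b$, and so $s\ge1$.

Let $z=w+c1_n$, let $I=\{i:z_i>n^{1/2}\bar z\}$, and let $J$ be the complement of $I$. The set $I$ has at most $n^{1/2}$ elements. Also

$$\sum_Jz_i^2\le n^{3/2}\bar z^2=\delta|w|^2,\qquad\delta=n^{-1/2}s\,(\bar z/\bar w)^2=\tilde O(n^{-1/2}).$$

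Since $\bar w>0$, we have $|z|\ge|w|$, and therefore $\sum_Iz_i^2\ge(1-\delta)|w|^2$.

The set $J$ contains an index at which $w_i=-c$. Let $m$ be the number of its other indices, and let $a$ be the mean of $w_i$ over them. Then $n-n^{1/2}-1\le m\le n$, and

$$\sum_Jz_i=m(a+c),\qquad P\ge h(-c)+m\,h(a),\tag{8}$$

again by Jensen's inequality. In particular $a>0$ for large $k$. Put $\kappa=c^2/(a+c)^2<1$.

Apply Lemma 5 to $z$, and let $q=\min(1,\sum_Ip_i)$. Then $p_i\le q$ for $i\in I$, and $\sum_Jp_i\le d-q$. Both $q$ and $d-q$ are positive, because $z$ vanishes identically on neither set. Using the Cauchy–Schwarz inequality on $J$, we get

$$\mathbb E\{|Z|^2\}\ge\frac{(1-\delta)|w|^2}q+\frac{m^2(a+c)^2}{d-q}.$$

Every value of $Z$ has sum $n\bar w+nc$, so $s_0\le(n\bar w+nc)^2/\mathbb E\{|Z|^2\}$. By (6),

$$s_0\le\frac{qs}{1-\delta}+\frac{n^2}{m^2}\,\kappa(d-q)=qs+\kappa(d-q)+\tilde O(n^{-1/2}).$$

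Combining this with (7), and using $s\ge1>\kappa$, we find

$$2P\le\kappa(d-1)-(1-q)(s-\kappa)+\tilde O(n^{-1/2})\le\kappa(d-1)+\tilde O(n^{-1/2}).$$

As $P\ge\log2$, this implies $1/\kappa=\tilde O(1)$. Dividing by $\kappa$ and using (8) gives

$$d-1\ge D(m)-\tilde O(n^{-1/2}).$$

Finally, $D(m)\ge\min(1,m/k)\,D(k)\ge D(k)-\tilde O(n^{-1/2})$. ∎

### 4.4 Samples attaining the bound

The cases of equality in the above proof indicate what an extremal sample looks like. One variable has a single low value and a single very high value, and is otherwise constant. The other variables are contrasts within about $D(k)$ groups of the remaining observations.

*Proof of Proposition 4(b).* For large $n$, put $g=\lceil D(n)+n^{-1/2}\rceil$. Choose $a,c>0$ such that

$$2P_0/\kappa\le D(n)+n^{-1},\qquad\text{where}\quad P_0=h(-c)+nh(a),\quad\kappa=\frac{c^2}{(a+c)^2}.$$

Since $P_0\ge\log2+bc$, the quantities $c$, $1/\kappa$ and $a$ are $\tilde O(1)$. Since $nh(a)=\tilde O(1)$, we have $a\ge\max(1,1/b)$ for large $n$. Also

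$$g\kappa\ge2P_0+\kappa(n^{-1/2}-n^{-1}).\tag{9}$$

Let $\nu$ be the positive root of

$$cg\,\nu^2-(a+c)^2(a+\nu)=0.\tag{10}$$

At $\nu=a$ the left-hand side equals $a(a+c)^2(g\kappa a/c-2)$, which is non-negative because $g\kappa\ge2bc$. Hence $\nu\le a$. Equation (10) also gives $\nu^2\ge1/g$.

Define

$$w=(-c,a,\dots,a,M)^\top,\qquad M=n\nu+2a+c.$$

Then $P(w)\le P_0$, $\bar w=a+\nu$ and $|w|^2=n^2\nu^2\{1+\tilde O(n^{-1})\}$. By (10),

$$s(w)=s_1-g\kappa+\tilde O(n^{-1}),\qquad\text{where}\quad s_1=\frac{gc\,(a+c+\nu)}{(a+c)^2}.\tag{11}$$

Notice that $s_1\le g$, since $\nu\le a$.

Divide the $n-2$ middle indices into $g$ groups, whose sizes $n_1,\dots,n_g$ differ by at most one. Then $\sum n_j^2=(n^2/g)\{1+\tilde O(n^{-1})\}$. Let $U$ be the space of vectors which vanish at the first and last index and sum to zero within each group. Put

$$L=\operatorname{span}(1_n,w)\oplus U,$$

a space of dimension $n-g$.

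We bound $s_0$ for this space. Let $x\in L$ be non-negative and non-zero. Averaging $x$ within groups gives a non-negative vector $x^\circ=(x_1,\beta,\dots,\beta,x_n)^\top$ in $\operatorname{span}(1_n,w)$, with the same sum. By non-negativity,

$$|x|^2\le x_1^2+x_n^2+\beta^2\sum_jn_j^2.$$

Denote the right-hand side by $\|x^\circ\|^2$; this defines a norm on $\operatorname{span}(1_n,w)$. The vector $x^\circ$ is a non-negative combination of $w+c1_n$ and $M1_n-w$. By the triangle inequality, $(\sum_ix^\circ_i)^2/\|x^\circ\|^2$ is at least the smaller of its values at these two vectors. Up to $\tilde O(n^{-1})$, these values are respectively

$$\frac{(a+c+\nu)^2}{\nu^2+(a+c)^2/g}=s_1\qquad\text{and}\qquad g,$$

where (10) has been used again. Hence $s_0\ge s_1-\tilde O(n^{-1})$.

From (9) and (11), for large $n$,

$$s_0-s(w)\ge g\kappa-\tilde O(n^{-1})>2P(w).$$

Since $\Lambda'\ge\frac12$, it follows that $C(w)<B$.

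Replacing $L$ by a subspace containing $1_n$ and $w$ leaves $C(w)$ unchanged and cannot decrease $B$. Proposition 1(iii) therefore gives an open set of samples with finite MLE whenever $1\le k\le n-g-1$, that is, whenever $d-1\ge D(n)+n^{-1/2}$.

It remains to check this condition. We have $D(n)\le D(k)(1+d/k)$, so

$$d-1-D(n)\ge d\{1-D(k)/k\}-1-D(k).$$

For large $k$ the right-hand side increases with $d$, and at $d=1+D(k)+k^{-1/3}$ it exceeds $k^{-1/2}\ge n^{-1/2}$. ∎

## 5 Recognizing divergent samples

The criterion of Proposition 1 involves a non-convex minimization. We show that, unless P = NP, it has no efficient replacement. First we need a sufficient condition for divergence, to set against Corollary 2.

**Lemma 7.** *If a sample is symmetric about its mean and $r\le1$, then it has no finite MLE.*

*Proof.* Put $u_1=2(\log2)/b$. We first show that

$$h(u)\ge(\log2)\,(1-u/u_1)_+^2\qquad(u\in\mathbb R).\tag{12}$$

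Only $u\le u_1$ needs attention. There the difference of the two sides vanishes at 0, together with its derivative. Its second derivative is $h''(u)-b^2/(2\log2)$, which is decreasing and is positive at 0. Hence the difference is convex, and so non-negative, up to some point $u_0\in(0,u_1]$. It is concave on $[u_0,u_1]$ and positive at $u_1$, and (12) follows.

Since $B\le\frac12n\log2$, it suffices to prove that $C(w)>\frac12n\log2$ for all $w\in L$. This is clear for constant $w$. Otherwise write $w_i=\mu+x_i$ with $\mu=\bar w$, and put $t=\sigma(w)$ and $\rho=\mu/t$. If $|\rho|\ge1$, the claim follows from (3).

Suppose that $|\rho|<1$, and put $Q=n^{-1}\sum_i(u_1-\mu+|x_i|)_+^2$. If $\mu\ge u_1$, Minkowski's inequality gives $Q^{1/2}\ge t-\mu+u_1>u_1$. If $\mu<u_1$, then

$$Q\ge t^2+(u_1-t\rho)^2\ge\frac{u_1^2}{1+\rho^2}.$$

Thus $Q\ge u_1^2/(1+\rho^2)$ in both cases. By symmetry and (12),

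$$2P(w)=\sum_i\{h(\mu-|x_i|)+h(\mu+|x_i|)\}>\frac{n\log2}{1+\rho^2}.$$

Adding $n\log(1+\rho^2)$, which is at least $n\rho^2/(1+\rho^2)$, gives $2C(w)>n\log2$. ∎

We use the hardness of Smooth Label Cover, due to Khot (2002) and Guruswami *et al.* (2016), as stated in Theorem 2.1 of Briët, Regev & Saket (2017) with both parameters equal to $1/8$. An instance consists of a regular graph with vertex set $\mathcal V$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{ev}:\{1,\dots,R\}\to\{1,\dots,R'\}$. It is *smooth* if, for each $v$ and each $i\ne i'$, at most $1/8$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$. A labelling $A:\mathcal V\to\{1,\dots,R\}$ *satisfies* the edge $e=uv$ if $\pi_{eu}\{A(u)\}=\pi_{ev}\{A(v)\}$.

The theorem asserts that, for suitable constants $R$ and $R'$, it is NP-hard to distinguish between smooth instances of two kinds:

(i) some labelling satisfies all edges;

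(ii) every labelling satisfies less than $1/8$ of the edges.

**Proposition 8.** *It is NP-hard to decide whether a sample with rational coordinates, with $n$ and $k$ part of the input, fails to have a finite MLE. This holds even for symmetric samples not contained in a hyperplane.*

*Proof.* The subspace and its embedding by signs are taken from Briët *et al.* (2017, sections 3 and 4). For a family $f=(f_v)_{v\in\mathcal V}$ of vectors in $\mathbb R^R$, define $f_{ev}\in\mathbb R^{R'}$ by

$$f_{ev}(j)=\sum_{i:\,\pi_{ev}(i)=j}f_v(i).$$

Let $F$ be the space of families with $f_{eu}=f_{ev}$ for every edge $e=uv$. Index the observations by the $n=2^R|\mathcal V|$ pairs $(v,\epsilon)$ with $\epsilon\in\{-1,1\}^R$, and put $x^f_{v,\epsilon}=\epsilon^\top f_v$.

If $F\ne\{0\}$, take as columns of the data matrix the vectors $x^f$, for $f$ in a rational basis of $F$. This requires polynomial time. The sample is symmetric about 0, and it lies in no hyperplane because $f\mapsto x^f$ is injective. Since $\sigma(x^f)^2$ is the average of $|f_v|^2$, and the least component of $x^f$ is $-\max_v\sum_i|f_v(i)|$, we have

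$$r^{-2}=\max\Big\{\frac1{|\mathcal V|}\sum_v|f_v|^2:\ f\in F,\ \sum_i|f_v(i)|\le1\text{ for all }v\Big\}.\tag{13}$$

In case (i), let $f_v$ be the coordinate vector with index $A(v)$, for a labelling $A$ which satisfies all edges. Then $f\in F$, so $F\neq\{0\}$ and $r\le1$. By Lemma 7 there is no finite MLE.

In case (ii), let $f$ attain (13). Label the vertices independently, with $\mathbb P\{A(v)=i\}\ge|f_v(i)|$. The edge $e=uv$ is satisfied with probability at least

$$\sum_j|f_{eu}(j)|\,|f_{ev}(j)|=|f_{ev}|^2.$$

On expanding the square and using smoothness, the average of $|f_{ev}|^2$ over the edges at $v$ is at least $|f_v|^2-1/8$. The graph is regular, so the expected fraction of satisfied edges is at least $r^{-2}-1/8$. Hence $r>2$, and the MLE is finite by Corollary 2.

If $F=\{0\}$, case (i) is excluded, and we output the scalar sample $(-1,0,0,0,0,0,1)$, whose MLE is finite by Corollary 2. ∎

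## 6 An extension to other skewing factors

By the lemma in section 8 of Azzalini & Capitanio (1999), $\Phi$ in (2) can be replaced by the distribution function $G$ of any density symmetric about 0. The formula for the threshold carries over to a broad class of such models.

**Proposition 9.** *Let $G$ have a continuous density symmetric about 0, with $0<G<1$ everywhere and $\log G$ concave. Then Proposition 4 holds for the family $2\phi_k(y-\xi;\Omega)\,G\{\eta^\top(y-\xi)\}$, with $h=-\log G$ in (4). For the logistic distribution function, $N(k)=k+8\log k+O(1)$.*

*Proof.* The proofs of Proposition 1, Lemma 5 and Proposition 4 use only (H) and $D(n)=\tilde O(1)$. Condition (H) holds; here $b>0$ because a positive convex function tending to 0 cannot have a vanishing derivative. For $a>0$, (H) gives $G(-a)\le\frac12e^{-ba}$, and hence $h(a)\le e^{-ba}$. Taking $c=1$ and $a=b^{-1}\log n$ in (4) shows that $D(n)=O\{(\log n)^2\}$.

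In the logistic case $h(u)=\log(1+e^{-u})$, and the choice $a=c=\log k$ gives $D(k)\le8\log k+O(1)$. Conversely, $h(-c)\ge c$, $h(a)\ge\frac12e^{-a}$ and $(a+c)^2\ge4ac$. The expression in (4) is therefore at least $8a+ke^{-a}\ge8\log k-O(1)$. ∎

The normal and logistic distribution functions are often treated as interchangeable. Here they require numbers of observations beyond $k$ whose ratio tends to four.

## 7 Further work

The exact value of $N(k)$ for small $k$ remains open. Proposition 6 and Corollary 2 give bounds, including $N(1)\le7$. The best constant in Proposition 3, which lies between $1/4$ and $1/2$, is also undetermined.

Proposition 4 identifies the sample size at which a finite estimate becomes possible. It does not say when one becomes probable, and the samples of section 4.4 are very unlike typical data. The corresponding thresholds for local maxima, and for models with covariates, have not been examined.

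## Appendix: growth of the function $D$

We prove (5). Put $A=(2\log k)^{1/2}$. The standard bounds on the normal tail give $kh(A)\to0$ and

$$2h(-c)\ge c^2+2\log\max(2,c)\quad(c>0),\qquad2h(-c)=c^2+2\log c+O(1)\quad(c\to\infty).$$

Take $a=A$ and $c^3=\frac23A\log A$ in (4). Then $2A^2c^{-2}\log c\sim Ac$, so

$$D(k)\le A^2+\{3+o(1)\}Ac=A^2+\{1+o(1)\}(18A^4\log A)^{1/3}.$$

Conversely, consider any $(a,c)$ at which the expression in (4) is within 1 of its infimum. Then $k\Phi(-a)\le kh(a)=O(A^2)$, so $a^2\ge A^2-O(\log A)$. The expression is at least

$$a^2+2ac+2a^2c^{-2}\log\max(2,c).$$

Fix $\varepsilon\in(0,\frac13)$. If $c\le A^{1/3-\varepsilon}$, the last term exceeds $A^{4/3+2\varepsilon}$ for large $k$, which contradicts the upper bound. Hence $\log c\ge(\frac13-\varepsilon)\log A$. Writing $2ac=ac+ac$ and using the inequality between arithmetic and geometric means, the last two terms add up to at least

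$$\{54(\tfrac13-\varepsilon)\,a^4\log A\}^{1/3}.$$

Since $\varepsilon$ is arbitrary and $18A^4\log A\sim36(\log k)^2\log\log k$, formula (5) follows.
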